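\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bn}{\mathbf{n}}
\newcommand{\hbn}{\widehat{\mathbf{n}}}
\newcommand{\hz}{\widehat{z}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hM}{\widehat{M}}

\title{Exactly Optimal Public Disclosures\\ in Tullock Contests of Every Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A designer decides when to announce the cumulative effort of identical players who arrive one by one. Five of the sixteen design problems posed by \citet{H19a} have been solved only for linear marginal benefits, numerically for Tullock contests with up to twelve players, and by linear approximation for large contests. I solve all five for Tullock (lottery) contests with any number $n\ge3$ of players. The highest effort is maximized by one leader followed by pairs. Full disclosure maximizes effort inequality if and only if $n\le12$, contrary to what the approximation predicts. Further results cover two classes of non-linear payoffs and large contests with analytic payoffs.
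\end{abstract}

\emph{JEL}: C72, C73, D72, D82

\emph{Keywords}: contest design, sequential games, disclosure, Tullock contest, oligopoly

\section{Introduction}

This paper asks when the efforts in a contest should be made public if the designer cares about the top performer or about the gap between the top and the bottom. The sponsor of a research competition may value only the best entry, and must decide how often to update a leaderboard. A regulator who wants to limit the rents of the best-placed lobbyist must decide how often spending is reported. In each case, the announcements split the players into groups that move one after another.

\citet{H19a} studies the minimization and maximization of eight objectives in this setting. He solves eleven of the sixteen problems for general payoffs. The other five are maximizing the highest effort, maximizing and minimizing the highest payoff, and maximizing effort inequality and payoff inequality. For these he gives necessary conditions, solutions for linear marginal benefits, computations for Tullock contests with $n\le12$ players, and conclusions for large $n$ drawn from a linear approximation. To my knowledge, these are still the strongest results on the five problems.

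The difficulty is that the linear model cannot rank the relevant contests. In that model the leader's effort does not depend on her followers at all. The best arrangement of followers is then decided by the terms that the approximation drops.

The main result is a complete solution of the five problems for Tullock payoffs and every $n\ge3$. The highest effort is maximized by a single leader whose followers move in pairs. The highest payoff and payoff inequality are maximized by a single leader whose followers all move together. The highest payoff is minimized by two leaders whose followers move one at a time. These four answers prove, for all $n$, the patterns that Hinnosaar observed numerically. The fifth pattern ends exactly where his computations do. Full disclosure maximizes effort inequality only for $n\le12$. From $n=13$ on the designer pairs some followers, and from $n=18$ on she forms as many pairs as she can. This contradicts the statement about large contests in Proposition~5 of \citet{H19a}.

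The analysis extends in three directions. First, the answer for maximizing the highest payoff holds for every $n\ge3$ under the standing assumptions of the model. Second, the first four answers hold for $n\ge6$ in a class that includes oligopolies with exponential demand or with constant elasticity above one. For a class of concave demands, I find the maximizers of the highest effort ($n\ge4$) and of payoff inequality ($n\ge3$). Third, I treat all sufficiently large contests whose marginal benefit is analytic and non-linear near its saturation point. I determine the exact maximizer of the highest effort and, when the curvature at that point is non-zero, of effort inequality (up to one tie). The latter is never full disclosure.

I rely on the equilibrium characterization of \citet{H24}. Special cases were solved by \citet{D87}, \citet{GH00}, and \citet{KK18}, and \citet{NR24} test the three-player predictions in the laboratory. The closed forms for linear demand go back to \citet{Da90} and \citet{AE92}, and \citet{H19b} obtains them as limits of non-linear models. My proofs expand demand in powers of the marginal benefit, so that each period multiplies each coefficient by a known number. \citet{FW18} use the same device for supply chains. What I add is a comparison of these multipliers across contests, with error bounds tight enough to identify exact optima.

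Section~\ref{S:model} sets up the model, Section~\ref{S:results} presents the results, and Section~\ref{S:concl} concludes. The appendices contain the proofs.

\section{Model}\label{S:model}

The model is that of \citet{H19a}. There are $n\ge3$ identical players, numbered in order of arrival. A \emph{contest} is a vector $\bn=(n_1,\dots,n_T)$ of positive integers that sum to $n$. The $n_t$ players of period $t$ see the cumulative effort of earlier periods and simultaneously choose efforts $x_i\ge0$. Player $i$ receives $u_i=x_ih(X)$, where $X$ is the total effort. The marginal benefit $h$ is smooth, with a negative derivative, on $(0,\overline X]$. It equals zero at the saturation point $\overline X$ and is not positive beyond it. Changing units does not affect any ranking of contests, so I set $\overline X=1$ and $h'(1)=-1$.

Two assumptions, stated in Appendix~\ref{A:prelim}, are maintained throughout. The first gives each contest a unique pure-strategy subgame-perfect equilibrium, with efforts $x_i^*$ and payoffs $u_i^*$. The second says that players in earlier periods exert more effort. Both follow from the assumptions of \citet{H19a}. The highest effort is therefore $x_1^*$ and the highest payoff is $u_1^*$. Effort inequality is $x_1^*-x_n^*$ and payoff inequality is $u_1^*-u_n^*$.

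I describe payoffs by the inverse $\varphi=h^{-1}$. In an oligopoly, $\varphi(y)$ is the demand at markup $y$. If $h$ is analytic at $1$, then near zero
\[
\varphi(y)=1-y+\sum_{k\ge2}a_ky^k,\qquad a_2=h''(1)/2 .
\]

\begin{example}[Tullock Payoffs]
Here $u_i=x_i/X-x_i$, so $\varphi(y)=1/(1+y)$ and $a_k=(-1)^k$.
\end{example}

\begin{example}[Tullock-Type Payoffs]
Payoffs are \emph{Tullock-type} if the expansion holds on $[0,1)$ with $a_k=(-1)^k\alpha_k$, where $1\ge\alpha_2\ge\alpha_3\ge\dots\ge0$ and $\alpha_2>0$. The class contains Tullock payoffs. It also contains oligopolies with a constant positive marginal cost and either exponential demand, $\varphi(y)=e^{-y}$, or constant elasticity $\varepsilon>1$, $\varphi(y)=(1+y/\varepsilon)^{-\varepsilon}$.
\end{example}

\begin{example}[Concave-Type Payoffs]
Payoffs are \emph{concave-type} if $a_k\le0$ for all $k\ge2$, not all of these coefficients vanish, and the expansion holds on $[0,h(0)]$ with radius of convergence above $h(0)$. An instance is the oligopoly with inverse demand $a-b^X$ in \citet{H19a}.
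\end{example}

The \emph{simultaneous} contest is $(n)$, the \emph{sequential} contest is $(1,\dots,1)$, and the \emph{first-mover} contest is $(1,n-1)$. A \emph{single-leader} contest has $n_1=1$. A \emph{$j$-pair} contest is a single-leader contest in which $j$ periods have two players and all other periods have one. It is \emph{pairwise} if $j$ takes its largest value, $J=\lfloor(n-1)/2\rfloor$. Reordering the periods after the first changes none of the four objectives, so I treat such reorderings as the same contest.

Finally, a statement holds \emph{in large contests} if it holds whenever $h$ is analytic at $1$ and $n$ exceeds a threshold that depends only on $h$.

\section{Optimal Contests}\label{S:results}

Two numbers explain the results:
\[
P=\prod_{t=1}^T(1+n_t),\qquad C_2=\prod_{t=1}^T\frac{1+2n_t}{(1+n_t)^2}.
\]
In a single-leader contest with many players, $x_1^*\approx\frac12-\frac{a_2}{6}C_2$ and $x_n^*\approx 1/P$. The number $P$ measures competition and is familiar from the linear model. The number $C_2$ measures how much of the curvature of $h$ reaches the leader after her followers respond. These approximations serve only as intuition, and the proofs use exact formulas.

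\subsection{Highest Effort and Highest Payoff}

When $a_2>0$, curvature lowers the leader's effort, so the designer wants a small $C_2$. Splitting a period reduces $C_2$, with exactly one exception. A pair contributes the factor $5/9$, which is slightly less than the $9/16$ contributed by two players who move separately. This exception is the reason for pairs. When $a_2<0$, curvature raises the leader's effort, and the designer preserves it by disclosing nothing after the first move.

\begin{proposition}[Highest Effort]\label{P:x}
In each of the following cases the highest effort has a unique maximizer.
\begin{enumerate}
\item With Tullock payoffs and $n\ge3$, or Tullock-type payoffs and $n\ge6$, it is the pairwise contest.
\item With concave-type payoffs and $n\ge4$, it is the first-mover contest.
\item In large contests with $h$ not linear near $1$, let $r\ge2$ be the smallest index with $a_r\ne0$. The maximizer is the first-mover contest if $a_r<0$, the pairwise contest if $a_r>0$ and $r=2$, and the sequential contest if $a_r>0$ and $r\ge3$.
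\end{enumerate}
\end{proposition}

Curvature plays no role in maximizing the highest payoff. The leader of the first-mover contest can induce the total effort of any other contest. When she does, each rival exerts only the effort of a last mover, which leaves her the largest possible share. This extends the textbook argument that a Stackelberg leader earns at least her Cournot profit.

Minimizing the highest payoff is more delicate. In the linear model $u_1^*=1/[(1+n_1)P]$, and $(2,1,\dots,1)$ beats its closest rivals only by a factor of $8/9$. The proof shows that Tullock-type curvature does not close this gap.

\begin{proposition}[Highest Payoff]\label{P:u}
For every $h$ that satisfies the two maintained assumptions and every $n\ge3$, the first-mover contest is the unique maximizer of the highest payoff.

With Tullock payoffs and $n\ge3$, or Tullock-type payoffs and $n\ge6$, the contest $(2,1,\dots,1)$ is the unique minimizer of the highest payoff.
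\end{proposition}

\subsection{Effort Inequality and Payoff Inequality}

Let $a_2>0$, start from the sequential contest, and pair two followers. The lowest effort rises by an amount of order $2^{-n}$. The highest effort rises by an amount of order $(3/4)^n$, with a small constant. The first effect dominates when there are few players, and it is the only one that the linear model detects. The second effect eventually overtakes it.

When $a_2<0$, a different structure appears. One very large period keeps the leader's effort above $1/2$, and a few single movers depress the lowest effort.

\begin{proposition}[Effort Inequality]\label{P:dx}\leavevmode
\begin{enumerate}
\item With Tullock payoffs, the unique maximizer of effort inequality is the $j$-pair contest, where
\[
\begin{array}{c|ccccccc}
n&3,\dots,12&13&14&15&16&17&\ge18\\\hline
j&0&1&3&4&5&7&J
\end{array}
\]
\item With Tullock-type payoffs and $n\ge6$, let $\Gamma_j=a_2(3/2)^n(20/27)^j$, and let $j_0$ be the smallest $j\ge0$ such that $\Gamma_j<162$ or $j=J$. Every maximizer is a $j$-pair contest with $j\in\{j_0,j_0+1\}$. It is sequential if $n\le12$ and pairwise if $a_2(5/3)^{n/2}\ge104$.
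\item In large contests with $a_2>0$, the unique maximizer is the pairwise contest. In large contests with $a_2<0$, every maximizer has the form $(1,\dots,1,n-k)$. Here $k$ is the smallest positive integer with $|a_2|(3/2)^k\ge6$, except that if this holds with equality, $k$ may also be the next integer.
\end{enumerate}
\end{proposition}

Thus the sequential contest is not optimal in large contests whenever $h''(1)\ne0$. It remains approximately optimal, because effort inequality tends to $1/2$ in all single-leader contests.

Payoff inequality has no such reversal. It equals effort inequality times $h(X^*)$, and in the cases below further disclosures lower $h(X^*)$ too much to be worthwhile.

\begin{proposition}[Payoff Inequality]\label{P:du}
With Tullock or concave-type payoffs and $n\ge3$, or Tullock-type payoffs and $n\ge6$, the first-mover contest is the unique maximizer of payoff inequality.
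\end{proposition}

\section{Conclusions}\label{S:concl}

Table~\ref{T:summary} collects the results. Together with \citet{H19a}, they solve all sixteen design problems for Tullock contests with three or more players. In the cases covered here, the linear model gives the right answer for the objectives based on payoffs. For the two objectives based on efforts, the answer depends on curvature and can lie outside the three standard contests, although the gains are small when $n$ is large.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{l|c|c|c|c|c}
&Tullock&Tullock-type&Concave-type&Large&Large\\
Objective&$n\ge3$&$n\ge6$&$n\ge4$&$a_2>0$&$a_2<0$\\\hline
Max.\ highest effort&Pairwise&Pairwise&First-mover&Pairwise&First-mover\\
Max.\ highest payoff&First-mover&First-mover&First-mover&First-mover&First-mover\\
Min.\ highest payoff&$(2,1,\dots,1)$&$(2,1,\dots,1)$&open&$*$&$*$\\
Max.\ effort inequality&$j$-pair&$j$-pair&open&Pairwise&$(1,\dots,1,n-k)$\\
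Max.\ payoff inequality&First-mover&First-mover&First-mover&$*$&$*$
\end{tabular}
\caption{Optimal contests. Proposition~\ref{P:dx} describes $j$ and $k$. Entries marked $*$ are treated in \citet{H19a} and are not revisited here.}\label{T:summary}
\end{table}

Besides the two open entries, I have not settled general Tullock-type payoffs with fewer than six players, or effort inequality in large contests with $h''(1)=0$.

\appendix

\section{Notation, Assumptions, and Useful Results}\label{A:prelim}

\subsection{Notation}

Let $g=-h/h'$. The inverted best responses of a contest are $f_T(X)=X$ and $f_{t-1}=f_t-n_tgf_t'$. Define
\[
c_k(m)=\frac{1+km}{(1+m)^k},\qquad e_k(m)=\frac{c_{k+1}(m)}{c_k(m)},\qquad C_k=\prod_{t=1}^Tc_k(n_t),
\]
as well as $E=C_3/C_2$ and $M=(1+n_1)P$. Note that $C_1=1$ and $e_1=c_2$. Put $a_0=\alpha_1=1$ and $a_1=-1$, and let
\[
B(v)=\sum_{k\ge2}a_kC_kv^k,\qquad A(v)=\sum_{k\ge2}\frac{k-1}{k+1}\,a_kC_kv^k .
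\]
Hats mark the corresponding objects for a second contest $\hbn$.

\subsection{Technical Assumptions}

\begin{assumption}[Well-Behaved Inverted Best Responses]\label{As:1}
Let $\underline X_T=0$. In every $n$-player contest and for each $t<T$, the function $f_t$ has a root in $[\underline X_{t+1},1]$. If $\underline X_t$ is the highest one, then $f_t<0$ on $[\underline X_{t+1},\underline X_t)$ and $f_t'>0$ on $[\underline X_t,1]$, the point $X=0$ excepted. Also, $0<\underline X_0<1$.
\end{assumption}

\begin{assumption}[Earlier-Mover Advantage]\label{As:2}
In every $n$-player contest, individual equilibrium effort falls strictly from each period to the next.
\end{assumption}

\citet{H24} derives Assumption~\ref{As:2} from higher-order strategic substitutability. He shows that both assumptions hold for Tullock payoffs with $n\ge3$. I check the other examples below.

\subsection{Useful Results}

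\begin{theorem}[\citealp{H24}]\label{T:char}
Under Assumption~\ref{As:1}, each contest has a unique pure-strategy subgame-perfect equilibrium. Its total effort $X^*$ is the highest root of $f_0$ in $[0,1]$. Each player in period $t$ exerts $[f_t(X^*)-f_{t-1}(X^*)]/n_t$.
\end{theorem}

\paragraph{Series representation.}
Let $F_t=f_t\circ\varphi$. Since $g(\varphi(y))=-y\varphi'(y)$, the recursion becomes $F_{t-1}=F_t+n_tyF_t'$. Wherever the expansion of $\varphi$ is valid,
\begin{equation}\label{E:F}
F_t(y)=\sum_{k\ge0}a_kQ_t(k)y^k,\qquad Q_t(k)=\prod_{s>t}(1+kn_s).
\end{equation}
By Theorem~\ref{T:char}, $y=h(X^*)$ is the smallest positive root of $F_0$, and each player in period $t$ exerts $-yF_t'(y)$. Put $z=Py$. Then $z$ is the smallest positive solution of
\begin{equation}\label{E:z}
z=1+B(z),
\end{equation}
provided that a positive solution exists within the range of the expansion. Substituting \eqref{E:z} into $x_1^*=-\sum_{k\ge1}\frac{k}{1+kn_1}a_kC_kz^k$ gives
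\begin{equation}\label{E:x}
x_1^*=\frac{1-\ell}{1+n_1},\qquad u_1^*=\frac{z(1-\ell)}{M},\qquad\text{where }\ \ell=\sum_{k\ge2}\frac{k-1}{1+kn_1}\,a_kC_kz^k .
\end{equation}
If $n_1=1$, then $\ell=A(z)$. The lowest effort is $x_n^*=G(y)$, where $G(y)=-y\varphi'(y)$.

\paragraph{The examples.}
With concave-type payoffs, \eqref{E:F} shows that $F_t(0)=1$ and $F_t'<0$, and that $F_{t-1}<F_t$ and $F_{t-1}'<F_t'$ for $y>0$. Both assumptions follow.

With elasticity $\varepsilon>1$, put $d=T-t$. Each of $F_t$ and $F_t'$ is a positive function times a polynomial of degree at most $d$, and $F_t=O(y^{-\varepsilon})$ at infinity. Suppose that $F_t$ has $d$ simple positive roots. Then $y^{1/n_t}F_t$ vanishes at these roots, at $0$, and at infinity, and its derivative is a positive multiple of $F_{t-1}$. By Rolle's theorem and the degree bound, $F_{t-1}$ has exactly one root, a simple one, in each of the $d+1$ gaps, and no others. Likewise, all roots of $F_t'$ lie beyond the first root of $F_t$. Assumption~\ref{As:1} follows by induction. The same argument applies to $\varphi(y)=e^{-y}$. For $n\ge6$, Assumption~\ref{As:2} is part of Lemma~\ref{L:bounds}.

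\begin{lemma}[Multipliers]\label{L:mult}\leavevmode
\begin{enumerate}
\item[(a)] For $k,m\ge1$, $e_k(m)$ is below $1$ and decreases in $k$ and in $m$. Hence $C_{k+1}\le C_2C_k$ for $k\ge1$, and $C_{k+1}\le EC_k$ for $k\ge2$.
\item[(b)] Splitting a period into periods of sizes $p$ and $q$ multiplies $C_k$ by $\eta_1\cdots\eta_{k-1}$, where $\eta_k=e_k(p)e_k(q)/e_k(p+q)$. The sequence $\eta_k$ decreases strictly to $\mu=\frac{1+p+q}{(1+p)(1+q)}$, and $\eta_k<1$ unless $k=p=q=1$.
\item[(c)] The function $c_2$ is log-convex on $[1,\infty)$. For $n\ge5$, $C_2\le\frac34c_2(n-1)$ if $T\ge2$, and $C_2\le\frac9{16}c_2(n-2)<\frac34c_2(n-1)$ if $T\ge3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $1/e_k(m)=1+km^2/(1+(k+1)m)$. The same formula gives
\[
1-\eta_k=\frac{pq}{(1+p)(1+q)}\cdot\frac{k}{1+kp}\cdot\frac{kpq-1-\frac1{1+(k+1)(p+q)}}{1+kq}.
\]
The last two factors increase in $k$, and all factors are positive unless $kpq=1$. This proves (b).

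For (c), $(\log c_2)''(m)$ has the sign of $4m^2-2$. Among contests with $T$ periods, $C_2$ is therefore at most $\pi_T=(3/4)^{T-1}c_2(n-T+1)$. By (b), $\pi_1>\dots>\pi_{n-1}$, and direct computation gives $\pi_n=\frac{27}{28}\pi_{n-2}$.
\end{proof}

With Tullock-type payoffs the series alternate. I say that a series has \emph{ratio at most $\rho$} if each term is, in absolute value, at most $\rho$ times the previous one. If $\rho<1$, the sum of such an alternating series lies between its first term and $1-\rho$ times its first term. Let $\zeta(c)=2/(1+\sqrt{1-4c})$, the smaller root of $v=1+cv^2$. This function is increasing, with $\zeta(3/16)=4/3$, $\zeta(10/49)=7/5$, and $\zeta(15/64)=8/5$.

\begin{lemma}[Bounds]\label{L:bounds}
Let payoffs be Tullock-type, $n\ge6$, and $T\ge2$. Then $C_2\le11/48$, and:
\begin{enumerate}
\item[(a)] $1<z\le\zeta(C_2)\le8/5$, and $z\le7/5$ if $T\ge3$.
\item[(b)] $0\le\ell\le C_2z^2/(1+2n_1)\le\frac{3}{5(1+2n_1)}$, and $z(1-\ell)\ge1$.
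\item[(c)] $0\le B'(v)\le2C_2v$ and $0\le A'(v)\le\frac23C_2v$ on $[0,8/5]$.
\item[(d)] $y\le2/15$. For $0\le w\le2/15$, $1-4w\le G'(w)\le1$ and $w-2w^2\le G(w)\le w$.
\item[(e)] Assumption~\ref{As:2} follows from Assumption~\ref{As:1}.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{L:mult}(c) gives $C_2\le11/48<15/64$, and $C_2\le81/400<10/49$ if $T\ge3$. Let $v\le8/5$. As $P\ge2n\ge12$, the point $v/P\le2/15$ is within the range of the expansion. The series $B(v)$ has ratio at most $C_2v\le3/8$, so
\begin{equation}\label{E:B}
(1-C_2v)\,\alpha_2C_2v^2\le B(v)\le\alpha_2C_2v^2 .
\end{equation}
Thus $1-v+B(v)$ is positive on $[0,1]$ and is not positive at $\zeta(C_2)$, which proves (a).

The series for $\ell$, $B'$, and $A'$ have ratios at most $2\cdot\frac38$, $\frac32\cdot\frac38$, and $\frac94\cdot\frac38$, all below $1$. This gives (c) and the bounds on $\ell$. With $\tau=\alpha_2C_2z^2$, we also have $z-1\ge\frac58\tau\ge\frac8{15}\tau\ge z\ell$, which completes (b). For (d), the series $G'(w)=\sum_{k\ge1}k^2\alpha_k(-w)^{k-1}$ has ratio at most $4w$.

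For (e), let $t\ge2$. Effort in period $t-1$ exceeds effort in period $t$ by
\[
n_t\sum_{k\ge1}(-1)^{k-1}k^2\alpha_kQ_t(k)y^k .
\]
This series has ratio at most $4yQ_t(2)/Q_t(1)\le4(2/3)^2C_2z\le2/3$, so its sum is positive.
\end{proof}

The key step compares contests that differ by one of two moves. A \emph{split} replaces a period of size $m\ge3$ by periods of sizes $2$ and $m-2$. A \emph{merger} replaces two single-player periods by a pair.

\begin{lemma}[Forming a Pair]\label{L:pair}
Let payoffs be Tullock-type and $n\ge6$. Suppose that $\hbn$ arises from $\bn$ by a split or a merger that leaves some single-player period untouched. Then $\hz<4/3$, $\hz<z$, and $\hA(\hz)<A(z)$. For a merger, with $\delta=\alpha_2C_2/81$ and $0<v\le4/3$,
\begin{equation}\label{E:merge}
\tfrac13\delta v^2\le A(v)-\hA(v)\le\tfrac13\delta v^2\left(1+\tfrac92Ev\right),\qquad 0<B(v)-\hB(v)\le\delta v^2(1+3Ev).
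\end{equation}
\end{lemma}

\begin{proof}
The contest $\hbn$ has a single-player period, a pair, and at least three more players. These further players contribute to $\hC_2$ a factor of at most $\max\{\frac7{16},\frac5{12},\frac{27}{64}\}$. So $\hC_2\le\frac34\cdot\frac59\cdot\frac7{16}<\frac3{16}$, and $\hz<4/3$.

It now suffices to show that $A>\hA$ and $B>\hB$ on $(0,4/3]$. Indeed, then $1-v+B(v)>0$ on $(0,\hz]$, so $z>\hz$, and $A(z)\ge A(\hz)>\hA(\hz)$ by Lemma~\ref{L:bounds}(c).

Put $\Delta_k=C_k-\hC_k$ and $\theta_k=\hC_k/C_k$. For $k\ge2$,
\begin{equation}\label{E:ratio}
\left|\frac{\Delta_{k+1}}{\Delta_k}\right|\le E\left|\frac{1-\theta_{k+1}}{1-\theta_k}\right| .
\end{equation}
To bound $E=\prod_te_2(n_t)$, I use the untouched single-player period, the condition $n\ge6$, and the values $e_2(1),\dots,e_2(6)=\frac23,\frac7{15},\frac5{14},\frac{13}{45},\frac8{33},\frac{19}{91}$.

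\emph{Split.} By Lemma~\ref{L:mult}(b), $\mu\theta_k\le\theta_{k+1}<\theta_k<1$ for $k\ge2$, with $\mu=\frac{m+1}{3(m-1)}$. Hence $\Delta_k>0$, and the fraction on the right of \eqref{E:ratio} is at most $1+(1-\mu)\theta_k/(1-\theta_k)$, which decreases in $k$. Also, $\theta_2$ decreases in $m$ by log-convexity. This gives the following upper bounds:
\[
\begin{array}{c|cccc}
m&E&\theta_2&1-\mu&\Delta_{k+1}/\Delta_k\\\hline
4&52/405&625/729&4/9&0.472\\
5&16/99&35/44&1/2&0.476\\
\ge6&38/273&49/65&2/3&0.424
\end{array}
\]
For $m=3$, we have $E\le\frac23\cdot\frac5{14}\cdot\frac7{15}=\frac19$, $\theta_2=\frac{20}{21}$, and $\theta_3=\frac{112}{135}$. The fraction equals $161/45$ for $k=2$ and is at most $181/69$ for $k\ge3$, so $\Delta_{k+1}/\Delta_k<0.4$. In every case, the alternating series for $A-\hA$ and $B-\hB$ have ratio at most $\frac32\cdot0.48\cdot\frac43<1$. Both sums are positive.

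\emph{Merger.} Now $\theta_2=\frac{80}{81}$, $\theta_3=\frac{28}{27}$, and $\theta_4=\frac{256}{225}$. By Lemma~\ref{L:mult}(b), $\theta_k<\theta_{k+1}\le\frac43\theta_k$ for $k\ge2$. So $\Delta_2=C_2/81$, $\Delta_3=-3E\Delta_2$, and $\Delta_k<0$ for all $k\ge3$. Since $E\le(2/3)^3\cdot\frac5{14}$, for $k\ge3$ inequality \eqref{E:ratio} gives
\[
|\Delta_{k+1}/\Delta_k|\le\tfrac{20}{189}\max\left\{\tfrac{93}{25},\,1+\tfrac{256}{93}\right\}<0.4 .
\]
In both $A-\hA$ and $B-\hB$, the terms with $k\ge3$ therefore form an alternating series with a non-negative first term and ratio at most $0.8$. Together with $\alpha_3\le\alpha_2$, this proves \eqref{E:merge}.
\end{proof}

\begin{lemma}[Large Contests]\label{L:large}
Let $h$ be analytic at $1$ and not linear near $1$, and let $r\ge2$ be the smallest index with $a_r\ne0$. Uniformly over all $n$-player contests, $C_r$ and $1/P$ are $O(1/n)$, and
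\[
\ell=\frac{r-1}{1+rn_1}\,a_rC_r\,[1+O(1/n)],\qquad x_n^*=\frac{1+O(1/n)}{P}.
\]
\end{lemma}

\begin{proof}
Choose $K$ with $|a_k|\le K^k$ for all $k$. We have $P\ge n+1$, so for large $n$ the expansion is valid at $v/P$ for all $v\in[0,2]$. Lemma~\ref{L:mult} gives $C_2\le2/n$ and $C_{k+1}\le(2/n)C_k$. Hence $|B(v)|\le\sum_{k\ge2}(2K)^k(2/n)^{k-1}=O(1/n)$ on $[0,2]$. So \eqref{E:z} has a solution in $[0,2]$, and every such solution is $1+O(1/n)$.

Let $\omega_k=(k-1)/(1+kn_1)$, so that $\omega_k\le3\omega_r$. The terms of $\ell$ with $k>r$ add up, in absolute value, to at most $3\omega_rC_r\sum_{k>r}(2K)^k(2/n)^{k-r}=\omega_rC_r\,O(1/n)$. Finally, $G(y)=y[1+O(y)]$.
\end{proof}

\section{Proofs}

Appendix~\ref{A:small} settles Tullock payoffs with $n\le5$. In the arguments for Tullock and Tullock-type payoffs below, $n\ge6$.

\subsection{Proof of Proposition~\ref{P:x} (Highest Effort)}

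\emph{Part 1.} By \eqref{E:x} and Lemma~\ref{L:bounds}(b), $x_1^*\ge2/5$ if $n_1=1$, and $x_1^*\le1/3$ if $2\le n_1<n$. In the simultaneous contest, $x_1^*<1/n$. So every maximizer has a single leader. If a single-leader contest is not pairwise, then a split or a merger can be applied to its followers. By Lemma~\ref{L:pair}, this strictly raises $x_1^*=[1-A(z)]/2$.

\emph{Part 2.} For $k\ge1$, let $\beta_k=-a_kC_kz^k\ge0$. These weights sum to one by \eqref{E:z}, and $x_1^*=\sum_k\frac{k}{1+kn_1}\beta_k$. This is at least $1/2$ if $n_1=1$ and is below $1/2$ otherwise.

Let $\bn$ be the first-mover contest, let $\hbn$ be any other single-leader contest, and put $\theta_k=\hC_k/C_k$. The contest $\hbn$ arises from $\bn$ by subdividing periods, so $\theta_{k+1}/\theta_k$ decreases in $k$ by Lemma~\ref{L:mult}(b). We have $\theta_1=1$ and $\theta_2<1$. The latter follows from Lemma~\ref{L:mult}(c) for $n\ge5$, while for $n=4$ the possible values are $20/21$ and $27/28$. Thus $\theta_k<1$ for all $k\ge2$, and \eqref{E:z} gives $\hz>z$.

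Now $\widehat\beta_k=\rho_k\beta_k$, where the sequence $\rho_k=\theta_k(\hz/z)^k$ is log-concave and $\rho_1>1$. Both sets of weights sum to one, so there is a first index $s\ge2$ with $\rho_s\le1$. By log-concavity, $\rho_k\le1$ for all $k\ge s$. Therefore
\[
\hx_1^*-x_1^*=\sum_{k\ge1}\left(\frac k{k+1}-\frac s{s+1}\right)(\rho_k-1)\beta_k<0,
\]
since no term is positive and the first is negative.

\emph{Part 3.} By Lemma~\ref{L:large}, a maximizer has $n_1=1$ for large $n$. Among such contests it minimizes $a_rC_r[1+O(1/n)]$. So it suffices to show that the stated contest has the best value of $C_r$ by a factor bounded away from one.

If $a_r<0$, take $\theta_k$ as in part 2. Then $\theta_r\le\theta_2\le\frac34c_2(n-2)/c_2(n-1)$, which tends to $3/4$.

If $a_r>0$ and $r=2$, every other single-leader contest can be made pairwise by splits and mergers. Each move multiplies $C_2$ by at most $80/81$.

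If $a_r>0$ and $r\ge3$, every other single-leader contest can be made sequential by splits followed by the separation of at least one pair. By Lemma~\ref{L:mult}(b), each split lowers $C_r$, and each separation multiplies it by at most $27/28$.\qed

\subsection{Proof of Proposition~\ref{P:u} (Highest Payoff)}

\emph{Maximization.} Let $f_1(X)=X-(n-1)g(X)$, $f_0$, and $\underline X_1$ refer to the first-mover contest, and let $X^F$ be its total effort. Its leader earns $f_1(X^F)h(X^F)$. Since $(f_1h)'=h'f_0$, Assumption~\ref{As:1} implies that $X^F$ is the unique maximizer of $f_1h$ on $(\underline X_1,1]$.

Take any other contest, with total effort $X^*$. Its last movers exert $g(X^*)>0$ each, and all other players exert more. Hence $0<x_1^*\le f_1(X^*)$. In particular $X^*>\underline X_1$, and
\[
u_1^*\le f_1(X^*)h(X^*)\le f_1(X^F)h(X^F).
\]
The first inequality is strict unless the contest is simultaneous, because otherwise player $2$ moves before the last period. In the simultaneous contest $f_1(X^*)=g(X^*)$, whereas $f_1(X^F)>g(X^F)$ by Assumption~\ref{As:2}. Then $X^*\ne X^F$, and the second inequality is strict.

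\emph{Minimization.} I first show that $u_1^*\ge1/M$ in every contest. For $T\ge2$, this is Lemma~\ref{L:bounds}(b). In the simultaneous contest, $B(v)$ has ratio at most $C_2<1$ on $[0,1]$, so it is non-negative there and $y\ge1/(n+1)$. For $w\in[0,y]$ we have $(w\varphi(w))'\ge F_0(w)\ge0$. Since $\varphi(w)\ge1-w$ on $[0,1)$, it follows that
\[
nu_1^*=y\varphi(y)\ge\tfrac1{n+1}\,\varphi\!\left(\tfrac1{n+1}\right)\ge\tfrac n{(n+1)^2}=\tfrac nM .
\]

Let $\hbn=(2,1,\dots,1)$. Then $\hM=9\cdot2^{n-2}$ and $\widehat u_1^*\le\hz/\hM$, with $\hz<4/3$ by Lemma~\ref{L:pair}. In the contest $(n_1,1,\dots,1)$, the ratio $M/\hM=\frac49(1+n_1)^22^{-n_1}$ equals $8/9$ for $n_1\in\{1,3\}$ and is at most $25/36$ for $n_1\ge4$. Grouping any $m\ge2$ followers multiplies $M$ by $(1+m)2^{-m}\le3/4$. So every contest other than $\hbn$, $(1,\dots,1)$, and $(3,1,\dots,1)$ has $M\le\frac34\hM$, and hence $u_1^*>\widehat u_1^*$.

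The two remaining rivals turn into $\hbn$ by a merger and a split, respectively. So $z>\hz$ by Lemma~\ref{L:pair}. Both have $\ell\le1/9$ by Lemma~\ref{L:bounds}. For $(3,1,\dots,1)$ the bound is $3/35$. For the sequential contest $C_2<3/16$, so $\ell\le\frac13\cdot\frac3{16}\cdot\frac{16}9$. Therefore $u_1^*\ge\frac89z/M=z/\hM>\widehat u_1^*$.\qed

\subsection{Proof of Proposition~\ref{P:dx} (Effort Inequality)}

\emph{Parts 1 and 2.} If $n_1\ge2$, effort inequality is at most $1/3$. In the sequential contest it is at least $\frac25-\frac85\cdot2^{-6}>\frac13$. So a maximizer has a single leader. A split among her followers lowers $z$ and raises $P$. By Lemmas~\ref{L:bounds}(d) and~\ref{L:pair}, it lowers $x_n^*$ and raises $x_1^*$. Hence every maximizer is a $j$-pair contest.

For $j<J$, let $\bn$ have $j$ pairs and $\hbn$ have $j+1$. Then $\widehat P=\frac34P$ and $\alpha_2C_2P=\Gamma_j$. Also,
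\begin{equation}\label{E:jbounds}
C_2\le(3/4)^n,\qquad z\le\zeta\big((3/4)^n\big)<4/3,\qquad E\le(7/15)^{n/2},\qquad \hy\le z\,3^{-n/2}.
\end{equation}
Since $1<\hz<z<4/3$, the difference $\hy-y=(4\hz-3z)/(3P)$ lies strictly between $0$ and $\hz/(3P)$.

By \eqref{E:merge} and Lemma~\ref{L:bounds},
\[
\hx_1^*-x_1^*\ge\frac{A(\hz)-\hA(\hz)}2\ge\frac{\alpha_2C_2\hz^2}{486},\qquad \hx_n^*-x_n^*\le\hy-y<\frac{\hz}{3P}.
\]
It follows that
\begin{equation}\label{E:up}
\text{the extra pair strictly raises inequality if }\ \Gamma_j\hz\ge162.
\end{equation}

For the opposite bound, put $\sigma=C_2z$ and $R=(1+\frac92Ez)/(1-2\sigma)$. By \eqref{E:z}, \eqref{E:merge}, and Lemma~\ref{L:bounds}(c),
\[
z-\hz=[B(z)-\hB(z)]+[\hB(z)-\hB(\hz)]\le\delta z^2\left(1+\tfrac92Ez\right)+2\sigma(z-\hz).
\]
So $z-\hz\le\delta z^2R\le z\sigma R/81$. In the same way,
\[
A(z)-\hA(\hz)\le\tfrac13\delta z^2\left(1+\tfrac92Ez\right)+\tfrac23\sigma(z-\hz)\le\tfrac13\delta z^2R .
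\]
Together with Lemma~\ref{L:bounds}(d), these bounds give
\[
\hx_1^*-x_1^*\le\frac{\alpha_2C_2z^2R}{486},\qquad \hx_n^*-x_n^*\ge(1-4\hy)\left(1-\frac{4\sigma R}{81}\right)\frac z{3P}.
\]
Let $\Theta=zR/[(1-4\hy)(1-4\sigma R/81)]$. Then
\begin{equation}\label{E:down}
\text{the extra pair strictly lowers inequality if }\ \Gamma_j\Theta<162.
\end{equation}
Substituting \eqref{E:jbounds} yields the following upper bounds, which also show that all denominators above are positive:
\[
\begin{array}{l|ccccc}
&z&\sigma&R&4\hy&\Theta\\\hline
n\ge6&1.302&0.232&2.98&0.193&5\\
n\ge9&1.090&0.082&1.39&0.032&1.58\\
n\ge12&1.034&0.033&1.13&0.006&1.18\\
n\ge13&1.025&0.0244&1.086&0.004&1.12\\
n\ge16&1.011&0.011&1.04&0.001&1.06
\end{array}
\]

We have $\Gamma_j\le(3/2)^n$, which is below $26$, $87$, and $130$ for $n\le8$, $n\le11$, and $n=12$, respectively. So for $6\le n\le12$, \eqref{E:down} applies to every $j$, and the sequential contest is the unique maximizer.

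For $n\ge13$, \eqref{E:up} applies to all $j<j_0$. For $j_0<j<J$ we have $\Gamma_j<120$, so \eqref{E:down} applies. Finally, $\Gamma_{J-1}\ge a_2(27/20)^{3/2}(5/3)^{n/2}$, which exceeds $162$ if $a_2(5/3)^{n/2}\ge104$. This proves part 2.

With Tullock payoffs $a_2=1$, and the last condition holds for $n\ge19$. For the remaining $n$ and the claimed $j$, the rounded values are
\[
\begin{array}{c|cccccc}
n&13&14&15&16&17&18\\\hline
j&1&3&4&5&7&8=J\\
\Gamma_{j-1}&194.6&160.2&178.0&197.8&162.8&180.8\\
\Gamma_j&144.2&118.7&131.8&146.5&120.6&
\end{array}
\]
In each column, \eqref{E:down} rules out every further pair. Condition \eqref{E:up} and $\hz>1$ justify each of the first $j$ pairs, except the third pair when $n=14$. In that case $\hC_2=(3/4)^{14}(80/81)^3>0.017$, so \eqref{E:B} gives $\hz\ge1+0.017(1-0.0244)>1.016$. Then $\Gamma_2\hz>160\cdot1.016>162$, which completes part 1.

\emph{Part 3.} By Lemma~\ref{L:large}, a maximizer has a single leader for large $n$. For such contests,
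\begin{equation}\label{E:dxlarge}
x_1^*-x_n^*-\frac12=-\frac{a_2}6\,C_2\,[1+O(1/n)]-\frac{1+O(1/n)}P .
\end{equation}
Let $a_2>0$. In the pairwise contest $C_2P\ge(5/3)^{n/2}$, so the second term is negligible relative to the first. In every other single-leader contest, $C_2$ is larger by a factor of at least $81/80$ and the second term is negative. The pairwise contest is therefore the unique maximizer for large $n$.

Let $a_2<0$ and $\kappa=|a_2|/6$. Let $W$ be $n$ times the left side of \eqref{E:dxlarge}, so that $W=n(\kappa C_2-1/P)+O(1/n)$. For the contest $(1,\dots,1,n-k)$ with $k$ fixed, $W$ tends to
\[
W_k=2\kappa(3/4)^k-2^{-k},\qquad\text{and}\qquad W_{k+1}-W_k=2^{-k-1}\left[1-\kappa(3/2)^k\right].
\]
So the maximizers of $W_k$ over $k\ge1$ are the values stated in the proposition. The maximum $W^*$ is positive, because $W_k$ eventually decreases to zero.

Consider any sequence of optimal contests with $n\to\infty$. Then $\liminf W\ge W^*>0$, so $nC_2$ is bounded away from zero. Let $m\ge m'$ be the two largest period sizes. Since $m\ge n/T$ and $c_2(p)<2/p$ for all $p$, we have $nC_2\le4T(3/4)^{T-2}/m'$. Hence $T$ and $m'$ are bounded.

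Pass to any subsequence along which the periods other than the largest are fixed. Let $C'$ and $P'$ be their contributions to $C_2$ and $P$. Then $W$ tends to $2\kappa C'-1/P'$, and this limit is at least $W^*$. For a fixed period of size $p\ge2$, let $s=\lceil\log_2(1+p)\rceil$. Then $2^s\ge1+p$ and $c_2(p)<(3/4)^s$. The second inequality follows from $p\ge2^{s-1}$: we have $c_2(2)<9/16$, $c_2(4)<27/64$, and $2/p\le4\cdot2^{-s}<(3/4)^s$ for $s\ge4$.

If any such period were present, replacing each of them by its $s$ single-player periods would show that $2\kappa C'-1/P'<W_k\le W^*$ for some $k$. This is impossible. So all fixed periods have one player, and their number maximizes $W_k$. As this applies to every sequence of optimal contests, the claim holds for all large $n$.\qed

\subsection{Proof of Proposition~\ref{P:du} (Payoff Inequality)}

The simultaneous contest has zero inequality and can be ignored.

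\emph{Tullock-type payoffs.} Let $V=4ny(x_1^*-x_n^*)$. In the first-mover contest $y=z/(2n)$, and Lemma~\ref{L:bounds} gives
\[
V\ge z\left(1-\ell-\frac zn\right)\ge z\left(1-\frac{11}{144}z^2-\frac z6\right)>\frac34 .
\]
The last step holds because the polynomial is concave on $[1,8/5]$ and exceeds $3/4$ at both ends. I show that $V<3/4$ in each of the three remaining cases.

If $n_1=1$ and $T\ge3$, then $P\ge4(n-1)$ and $z\le7/5$. With $s=1/(n-1)\le1/5$, this gives $y\le0.35s\le0.07$. Also, $x_1^*-x_n^*\le\frac12-0.86y$. Since $y(\frac12-0.86y)$ is increasing on this range, $V\le0.7(1+s)(1-0.6s)<0.74$.

If $2\le n_1\le n-2$, then $M\ge(1+n_1)^2(1+n-n_1)\ge9(n-1)$, by log-concavity in $n_1$. Again $z\le7/5$: for $T=2$ this follows from $C_2\le c_2(2)c_2(n-2)\le1/5$. Thus $V\le4nz/M\le56/75$.

If $n_1=n-1$, then $M=2n^2$ and $V\le4nz/M\le16/(5n)<3/4$.

\emph{Concave-type payoffs.} Put $b_k=-a_k\ge0$ for $k\ge1$, and $m=n-1$. Let $y_F$ be the value of $y$ in the first-mover contest, and let $\gamma_k=b_ky_F^k$. By \eqref{E:F}, $\sum_k(1+k)(1+mk)\gamma_k=1$, and the payoff inequality of that contest is $y_F\sum_kmk^2\gamma_k$.

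In any other non-simultaneous contest, player $2$ moves before the last period, so $x_2^*\ge\sum_kk(1+k)b_ky^k$. All players exert at least $x_n^*=\sum_kkb_ky^k$. Since $X^*=1-\sum_kb_ky^k$, it follows that $x_1^*-x_n^*\le1-\sum_k(1+nk+k^2)b_ky^k$. With $v=y/y_F$,
\[
u_1^*-u_n^*\le y_F\sum_{k\ge1}\gamma_k\left[(1+k)(1+mk)v-(1+nk+k^2)v^{k+1}\right].
\]
The maximum of the bracket over $v\ge0$ is $k(1+mk)\big(\frac{1+mk}{1+nk+k^2}\big)^{1/k}$. This is below $mk^2$ if and only if
\[
\left(1+\frac1{mk}\right)^k<1+\frac{k+k^2}{1+mk}.
\]
For $k=1$, the inequality reduces to $m>1$. For $k\ge2$, the left side is below $e^{1/m}\le1+\frac1{m-1}\le1+\frac6{1+2m}$, which is at most the right side.\qed

\section{Tullock Contests with at Most Five Players}\label{A:small}

With Tullock payoffs, $g=X(1-X)$. A period of size $m$ acts on the inverted best response by the linear map $X^j\mapsto(1-mj)X^j+mjX^{j+1}$. Theorem~\ref{T:char} gives $x_1^*=f_1(X^*)/n_1$ and $x_n^*=g(X^*)$, and payoffs equal efforts times $(1-X^*)/X^*$.

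Table~\ref{T:small} lists every contest with $3\le n\le5$, up to reordering the periods after the first. Each optimum, shown in bold, beats the runner-up by more than $10^{-3}$, so rounding does not affect the comparisons. This completes the proofs of Propositions~\ref{P:x}--\ref{P:du}.

\begin{table}[ht]
\centering\small
$\begin{array}{l|l|ccccc}
\bn&f_0(X)&X^*&x_1^*&u_1^*&x_1^*-x_n^*&u_1^*-u_n^*\\\hline
(3)&X(3X-2)&.6667&.2222&.1111&0&0\\
(1,2)&X^2(4X-3)&.7500&\mathbf{.3750}&.1250&.1875&\mathbf{.0625}\\
(2,1)&\text{same}&.7500&.2813&\mathbf{.0938}&.0938&.0313\\
(1,1,1)&X^2(1-6g)&.7887&.3591&.0962&\mathbf{.1925}&.0516\\\hline
(4)&X(4X-3)&.7500&.1875&.0625&0&0\\
(1,3)&X^2(6X-5)&.8333&.4167&.0833&.2778&\mathbf{.0556}\\
(3,1)&\text{same}&.8333&.2315&.0463&.0926&.0185\\
(2,2)&X(1-8g)&.8536&.3018&.0518&.1768&.0303\\
(1,2,1)&X^2(12X^2-14X+3)&.8838&\mathbf{.4180}&.0550&.3153&.0415\\
(2,1,1)&\text{same}&.8838&.2998&\mathbf{.0394}&.1971&.0259\\
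(1,1,1,1)&X^2(2X-1)(1-12g)&.9082&.4125&.0417&\mathbf{.3291}&.0332\\\hline
(5)&X(5X-4)&.8000&.1600&.0400&0&0\\
(1,4)&X^2(8X-7)&.8750&.4375&.0625&.3281&\mathbf{.0469}\\
(4,1)&\text{same}&.8750&.1914&.0273&.0820&.0117\\
(2,3)&X(12X^2-13X+2)&.8977&.3110&.0355&.2192&.0250\\
(3,2)&\text{same}&.8977&.2380&.0271&.1461&.0167\\
(1,3,1)&X^2(18X^2-22X+5)&.9204&.4427&.0383&.3695&.0319\\
(3,1,1)&\text{same}&.9204&.2375&.0205&.1642&.0142\\
(1,2,2)&X^2(24X^2-32X+9)&.9302&\mathbf{.4470}&.0335&.3820&.0287\\
(2,2,1)&\text{same}&.9302&.3118&.0234&.2469&.0185\\
(1,2,1,1)&X^2(48X^3-78X^2+34X-3)&.9462&.4447&.0253&.3938&.0224\\
(2,1,1,1)&\text{same}&.9462&.3109&\mathbf{.0177}&.2600&.0148\\
(1,1,1,1,1)&X^2(1-30g+120g^2)&.9587&.4424&.0191&\mathbf{.4028}&.0174
\end{array}$
\caption{Small Tullock contests. For each $n$, bold type marks the minimum of $u_1^*$ and the maxima of the other three objectives.}\label{T:small}
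\end{table}

\end{document}
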